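# The Cost of an Unknown Step Size Ratio in Deterministic First-Order Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual algorithm of Chambolle and Pock reduces the partial primal-dual gap to $O(Lab/N)$ in $N$ iterations, provided the ratio of its two steps is tuned to $a/b$. Here $L$ bounds the norm of the linear operator, and $a,b$ bound the distances to a primal and a dual solution. We show that, in sufficiently high dimension, no deterministic method which accesses the operator through products can do this tuning by itself. Every such method has a worst-case gap of order at least $L(\varphi(a)+\varphi^*(b))/N$ for some pair of conjugate Young functions. If $a,b$ are only known to lie in $[1,\Lambda]$, it loses a factor of order $\Lambda$, as much as the untuned algorithm. Conversely, for conjugate exponents $1<p,q<\infty$ and any $t>0$, a restarted scheme attains $O(L(t+a^p+b^q)/N)$ once $N$ exceeds a logarithmic threshold. We also consider the gap on balls adapted to the output, which can be checked. For large $P=(1+a)(1+b)$ and $\varepsilon\le L$, bringing it below $\varepsilon$ takes $O(LP/\varepsilon)$ products if $a$ and $b$ are known, and $\Theta(LP\log P/\varepsilon)$ if only $P$ is known. The lower bounds hold already for linear programs.

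**Keywords** Convex optimization · Saddle-point problems · Primal-dual algorithms · Lower bounds · Adaptive step sizes

## 1 Introduction

First-order primal-dual algorithms are a standard tool for large non-smooth convex problems in imaging and in linear programming. They have a primal step $\tau$ and a dual step $\sigma$, whose product and ratio play different roles. The product governs stability and can be set from the norm of the linear operator. The ratio governs speed, and its best value depends on the solution.

This dependence is visible in the estimate of Chambolle and Pock [6, Theorem 1]. If a primal and a dual solution lie within distances $a$ and $b$ of the starting point, the gap on the corresponding balls is at most $(a^2/2\tau+b^2/2\sigma)/N$ after $N$ iterations. The best choice of steps turns this sum of squares into the product $Lab/N$, which can be much smaller. But $a$ and $b$ are unknown, and in the experiments of [6] the steps of the basic algorithm are tuned for each model. The authors point out that their constants depend on unknown sets, and ask, in the uniformly convex case, whether the steps can be estimated. Several rules for adjusting the ratio have been proposed since [2, 8, 9]. The aim of this paper is to determine what any such rule can guarantee in the general non-smooth case.

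In Sect. 3 we show that the product bound is out of reach of every deterministic method. More precisely, a worst-case bound must dominate $L(\varphi(a)+\varphi^*(b))/N$, up to a universal constant, for some Young function $\varphi$. The estimate of [6] is the quadratic case, so it can be improved by more than a constant in one distance only at the expense of the other. Section 4 compares this with the known lower bounds, which concern a single pair $(a,b)$.

In Sect. 5 we show that such trade-offs do exist. All power functions $\varphi$ are attained up to constants, and regular Young functions up to a dilation and a logarithmic factor, apart from an additive term and a short initial phase.

In Sect. 6 we ask for less, namely a small gap on balls adapted to the output of the method. The loss then becomes logarithmic, and we prove that the logarithm is necessary. The proof is a direct-sum argument: one product cannot serve many scales at once.

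All lower bounds are for deterministic methods, in a dimension of the order of the number of products or larger. We have not optimized the constants.

## 2 The General Problem

Let $X,Y$ be finite-dimensional Euclidean spaces and $K:X\to Y$ a linear operator with $\|K\|\le L$. Let $G$ and $F^*$ be proper, convex and lower-semicontinuous. We consider

$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y),\qquad \mathcal L(x,y)=\langle Kx,y\rangle+G(x)-F^*(y),\tag{1}$$

and assume that there is a saddle-point $(\hat x,\hat y)$. Distances are measured from the origin, and $B_a$ is the closed ball of radius $a$ around it. The partial primal-dual gap of [6] is

$$\mathcal G_{a,b}(x,y)=\sup_{y'\in B_b}\mathcal L(x,y')-\inf_{x'\in B_a}\mathcal L(x',y),$$

with the value $+\infty$ outside $\operatorname{dom}G\times\operatorname{dom}F^*$.

A *method* is a deterministic procedure which receives $L$, $G$ and $F^*$ and may perform any computation with them. It accesses $K$ only by requesting *products* $Kx$ or $K^*y$, for vectors of its choice, and it returns a pair $(x,y)$. No linear span condition is imposed.

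For a method which uses at most $Q$ products, and for $a,b\ge0$, we denote by $e_Q(a,b)$ the supremum of $\mathcal G_{a,b}$ at its output. The supremum is over all problems (1), in all dimensions, with a saddle-point in $B_a\times B_b$. The method is the same for all $(a,b)$. The function $e_Q$ is nonnegative and nondecreasing in each variable.

The algorithm of [6] uses two products per iteration. We parametrize its steps by a *scale* $(a,b)$.

---

**Algorithm 1** (at scale $(a,b)$, with $a,b>0$)

- Initialization: Let $\tau=a/(2Lb)$, $\sigma=b/(2La)$, $x^0=\bar x^0=0$ and $y^0=0$.
- Iterations ($n\ge0$):

$$\begin{cases}y^{n+1}=(I+\sigma\partial F^*)^{-1}(y^n+\sigma K\bar x^n)\\ x^{n+1}=(I+\tau\partial G)^{-1}(x^n-\tau K^*y^{n+1})\\ \bar x^{n+1}=2x^{n+1}-x^n\end{cases}$$

- Output: the averages $x_N=\frac1N\sum_{n=1}^Nx^n$ and $y_N=\frac1N\sum_{n=1}^Ny^n$.

---

We use two estimates from [6, Theorem 1 and (16)], valid whenever $\tau\sigma L^2<1$. For all $x,y$ and $n$,

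$$\mathcal L(x_N,y)-\mathcal L(x,y_N)\le\frac1N\Big(\frac{\|x\|^2}{2\tau}+\frac{\|y\|^2}{2\sigma}\Big),$$

$$\frac{\|x^n-\hat x\|^2}{2\tau}+\frac{\|y^n-\hat y\|^2}{2\sigma}\le\frac1{1-\tau\sigma L^2}\Big(\frac{\|\hat x\|^2}{2\tau}+\frac{\|\hat y\|^2}{2\sigma}\Big).$$

At scale $(a,b)$ we have $\tau\sigma L^2=1/4$, and the first estimate reads

$$\mathcal L(x_N,y)-\mathcal L(x,y_N)\le\frac{Lab}N\Big(\frac{\|x\|^2}{a^2}+\frac{\|y\|^2}{b^2}\Big).\tag{2}$$

Since $1+\sqrt{8/3}<3$, the second gives

$$(\hat x,\hat y)\in B_a\times B_b\quad\Longrightarrow\quad(x^n,y^n)\in B_{3a}\times B_{3b}\ \text{ for all }n.\tag{3}$$

In particular, the correct scale yields $\mathcal G_{a,b}(x_N,y_N)\le2Lab/N$.

Multiplying $K$, $G$ and $F^*$ by the same positive number rescales the gap and leaves the saddle-points unchanged. We can therefore take $L=2$ when proving lower bounds.

## 3 The Lower Bound

### 3.1 A Resisting Oracle

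Let $X=Y=\mathbb R^d$ and fix $2m$ coordinate vectors $e_1^+,\dots,e_m^+,e_1^-,\dots,e_m^-$. Let $C_\pm$ be the span of the $e_k^\pm$. We write $\Pi_S$ for the orthogonal projector onto a subspace $S$, and $\Pi$ for the projector onto $C_+\oplus C_-$.

The operator below is a finite difference along hidden chains which connect $C_+$ to $C_-$. The $k$-th connection carries a sign $s_k$, and these signs can be chosen after the method has stopped.

**Lemma 1** *Let $d\ge2m+2Q$. There is a rule for answering up to $Q$ successive requests for products, with the following property. At the end there are numbers $\ell_k>0$ with*

$$\ell_1+\dots+\ell_m\le2m+Q,\tag{4}$$

*and for every $s\in\{-1,1\}^m$ there is an invertible operator $K$, with $\|K\|\le2$, which agrees with all the answers and satisfies:*

(a) *$K^*e_k^+=e_k^+$, and there are vectors $v_k$ with*

$$Kv_k=e_k^+,\qquad K^*v_k=s_ke_k^-,\qquad\Pi v_k=e_k^++s_ke_k^-,\qquad\|v_k\|^2=\ell_k;$$

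(b) *if $Kx$ was requested, then $\|\Pi x\|^2\le2\|x\|\,\|(I-\Pi_{C_+})Kx\|$, and if $K^*y$ was requested, then $\|\Pi y\|^2\le2\|y\|\,\|(I-\Pi_{C_-})K^*y\|$.*

*Proof* We maintain subspaces $W_\pm\subset E_\pm$, with $E_+\perp E_-$, and operators $T_\pm$. Initially $E_\pm=C_\pm$, $W_\pm=\{0\}$ and $T_\pm=0$.

Suppose $Kx$ is requested. If $\Pi_{E_+}x\notin W_+$, let $w$ be the normalized component of $\Pi_{E_+}x$ orthogonal to $W_+$. Choose a unit vector $f$ orthogonal to $E_+$, to $E_-$ and to all vectors submitted so far, including $x$. These are fewer than $2m+2Q$ linear conditions, so $f$ exists. Then update

$$E_+\leftarrow E_+\oplus\mathbb Rf,\qquad W_+\leftarrow W_+\oplus\mathbb Rw,\qquad T_+\leftarrow T_++\langle w,\cdot\rangle f.$$

Whether or not there was an update, answer $x-T_+x-T_-^*x$. A request for $K^*y$ is treated in the same way, with $+$ and $-$ exchanged.

Every later $f$ is orthogonal to $x$, so $\Pi_{E_+}x$ does not change and stays in $W_+$. Every $w$ added later to $W_+$ is then also orthogonal to $x$. Hence $T_+x$ and $T_-^*x$ do not change either. The same holds for $y$ by symmetry. From now on all objects have their final values, and

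$$\dim E_++\dim E_-\le2m+Q.$$

Let us study one of the two families, dropping the index $\pm$. The vectors $w$ form an orthonormal basis of $W$, and the vectors $f$ form one of $E\ominus C$. Thus

$$T^*T=\Pi_W,\qquad TT^*=\Pi_E-\Pi_C.\tag{5}$$

The operator $T^*$ vanishes on $C$ and on $E^\perp$, and it maps each $f$ into the span of $C$ and the earlier $f$'s. So $T$ is nilpotent.

For $c\in C$ let $h=(I-T)^{-1}c\in E$. Since $h=c+Th$ with $Th\perp C$, we have $\Pi_Ch=c$ and $\|h\|^2=\|c\|^2+\|\Pi_Wh\|^2$. With $V=E\ominus W$, the map $c\mapsto\Pi_Vh$ is therefore an isometry. Set $h_k=(I-T)^{-1}e_k$ and $o_k=\Pi_Vh_k$. The $o_k$ are orthonormal. Since $T^*h_k=T^*Th_k=\Pi_Wh_k$, we get

$$(I-T)h_k=e_k,\qquad(I-T^*)h_k=o_k.\tag{6}$$

Let $M=(I-T)^{-1}$, as an operator on $E$. Then $MT=M-I$, and $\operatorname{tr}M=\dim E$ by nilpotency. Using (5),

$$\sum_{k=1}^m\|h_k\|^2=\operatorname{tr}\big(M(I-TT^*)M^*\big)=\operatorname{tr}(M+M^*-I)=\dim E.\tag{7}$$

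Hence the numbers $\ell_k=\|h_k^+\|^2+\|h_k^-\|^2$ satisfy (4).

Given the signs $s$, we define

$$K=I-U,\qquad U=T_++T_-^*+\sum_{k=1}^ms_k\langle o_k^+,\cdot\rangle\,o_k^-.$$

The three terms of $U$ are partial isometries. Their initial spaces lie in $W_+$, $E_-\ominus C_-$ and $V_+$, which are mutually orthogonal. Their final spaces lie in $E_+\ominus C_+$, $W_-$ and $V_-$, which are also mutually orthogonal. So $\|U\|\le1$ and $\|K\|\le2$.

The operator $U$ vanishes on $(E_+\oplus E_-)^\perp$, and on $E_+\oplus E_-$ it is block triangular with nilpotent diagonal blocks. So $K$ is invertible. Each vector submitted to $K$ is orthogonal to $V_+$, and each vector submitted to $K^*$ is orthogonal to $V_-$. So $K$ agrees with all the answers.

The range of $U$ is orthogonal to $C_+$, which gives $K^*e_k^+=e_k^+$. For $v_k=h_k^++s_kh_k^-$, (6) gives

$$Kv_k=e_k^++s_ko_k^--s_ko_k^-=e_k^+,\qquad K^*v_k=o_k^++s_ke_k^--o_k^+=s_ke_k^-.$$

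The values of $\Pi v_k$ and $\|v_k\|$ follow from the definitions, and (a) is proved.

For (b), let $r=(I-\Pi_{C_+})Kx$, and let $x_\pm,r_\pm$ be the components of $x,r$ in $E_\pm$. Since $x_+\in W_+$, we have $\|T_+x_+\|=\|x_+\|$ and

$$r_+=(x_+-\Pi_{C_+}x)-T_+x_+,\qquad r_-=x_--T_-^*x_-.$$

We use (5) and the inequality $\|u\|^2-\|u'\|^2\le\|u-u'\|(\|u\|+\|u'\|)$ to obtain

$$\|\Pi_{C_+}x\|^2=\|T_+x_+\|^2-\|x_+-\Pi_{C_+}x\|^2\le2\|x_+\|\|r_+\|,$$

$$\|\Pi_{C_-}x\|^2=\|x_-\|^2-\|T_-^*x_-\|^2\le2\|x_-\|\|r_-\|.$$

Adding these and applying the Cauchy–Schwarz inequality gives the claim for $x$. The claim for $y$ is symmetric. □

### 3.2 The Hard Problems

Let $a_k,b_k>0$ be numbers with a common product $a_kb_k=\mu$. Write $\alpha_k=\langle x,e_k^-\rangle$ and $\beta_k=\langle y,e_k^+\rangle$, and let

$$\begin{aligned}G(x)&=\tfrac12\textstyle\sum_k(\mu-b_k\alpha_k)&&\text{if }0\le\alpha_k\le a_k\text{ for all }k,\\ F^*(y)&=\tfrac12\textstyle\sum_k(\mu-a_k\beta_k)&&\text{if }0\le\beta_k\le b_k\text{ for all }k,\end{aligned}\tag{8}$$

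with the value $+\infty$ otherwise. Then (1) is a linear program, and the resolvents consist of a shift and a clipping of $m$ coordinates. These functions do not depend on the signs.

**Lemma 2** *With $K$ from Lemma 1 and $G,F^*$ from (8), the unique saddle-point is*

$$\hat x=-\sum_{k:\,s_k=-1}a_kv_k,\qquad\hat y=\sum_{k:\,s_k=1}b_kv_k.\tag{9}$$

*The optimal value is $\frac\mu2\sum_ks_k$, and on $\operatorname{dom}G\times\operatorname{dom}F^*$,*

$$\mathcal L(x,\hat y)-\mathcal L(\hat x,y)=\frac\mu2\sum_k\Big(1+s_k\Big(\frac{\alpha_k}{a_k}-\frac{\beta_k}{b_k}\Big)\Big).\tag{10}$$

*Proof* By Lemma 1(a), the coordinates $(\alpha_k,\beta_k)$ of $(\hat x,\hat y)$ are $(a_k,0)$ if $s_k=-1$, and $(0,b_k)$ if $s_k=1$. Moreover,

$$\langle Kx,\hat y\rangle=\sum_{s_k=1}b_k\alpha_k,\qquad\langle K\hat x,y\rangle=-\sum_{s_k=-1}a_k\beta_k.$$

Substituting these in $\mathcal L$ gives (10) and the value of $\mathcal L(\hat x,\hat y)$. The right-hand side of (10) is nonnegative, so $(\hat x,\hat y)$ is a saddle-point.

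At any other saddle-point $(x,y)$ the expression (10) vanishes, which forces the same $\alpha_k$ and $\beta_k$. Also $Kx\in\partial F^*(y)\subset C_+$ and $-K^*y\in\partial G(x)\subset C_-$. As $K$ is invertible, $x$ and $y$ lie in the span of the $v_k$, where these coordinates determine them. □

### 3.3 Young's Inequality for the Gap

With $m=1$, a single hidden sign decides whether the primal or the dual variable has to move.

**Theorem 1** *Let $a,b>0$, and consider a method which uses at most $Q$ products. There are two linear programs in dimension $2Q+2$, with the same $G,F^*$ and with $\|K\|\le L$, on which the method returns the same pair $(x,y)$, and such that:*

(a) *the first has a unique saddle-point $(\hat x,0)$ with $\|\hat x\|\le a$, and the second has a unique saddle-point $(0,\hat y)$ with $\|\hat y\|\le b$;*

(b) *the two errors $\mathcal L(x,\hat y)-\mathcal L(\hat x,y)$, each taken at the saddle-point of its own problem, add up to at least $Lab/(2Q+4)$;*

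(c) *the two optimal values differ by $Lab/(2Q+4)$.*

*In particular,*

$$e_Q(a,0)+e_Q(0,b)\ \ge\ \frac{L\,ab}{2Q+4}.\tag{11}$$

*Proof* Take $L=2$, $m=1$, $a_1=a/\sqrt{Q+2}$ and $b_1=b/\sqrt{Q+2}$, so that $\mu=ab/(Q+2)$. Give the method the functions (8) and answer by the rule of Lemma 1. The two problems are those with $s_1=-1$ and $s_1=1$. Both agree with all the answers, so the output is the same.

Since $\ell_1\le Q+2$, point (a) follows from (9). If the output is outside the domain, both errors are infinite. Otherwise the two expressions (10) add up to $\mu$, which is (b). The optimal values are $\mp\mu/2$, which is (c). Finally, a partial gap on balls containing a saddle-point is at least the error in (b), and (11) follows. □

*Remark 1* The constant in (11) is sharp up to a factor $4+o(1)$. Indeed, take $Q=2N$ and let the steps increase to $\tau=a/(Lb)$ and $\sigma=b/(La)$. The estimate of [6] then bounds the left-hand side by a quantity which tends to $Lab/N$.

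*Remark 2* By (c), the same obstruction applies to estimating the optimal value, a task in which no balls appear. At the correct scale, (2) and (3) show that $\mathcal L(x_N,y_N)$ is within $18Lab/N$ of that value.

We call *Young function* a convex lower-semicontinuous $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(0)=0$. Its conjugate is $\varphi^*(b)=\sup_{a\ge0}(ab-\varphi(a))$.

**Corollary 1** *For every method which uses at most $Q$ products:*

(a) *there is a Young function $\varphi$ such that, for all $a,b\ge0$,*

$$e_Q(a,b)\ge\frac L{4Q+8}\big(\varphi(a)+\varphi^*(b)\big);$$

(b) *for every $\Lambda\ge1$, at least one of the pairs $(a,b)=(\Lambda,1)$ and $(a,b)=(1,\Lambda)$ satisfies*

$$e_Q(a,b)\ge\Lambda\cdot\frac{Lab}{4Q+8}.$$

*Proof* Let $c=L/(2Q+4)$. Put $\psi(b)=e_Q(0,b)/c$ for $b>0$, and $\psi(0)=0$. Then $\varphi(a)=\sup_{b\ge0}(ab-\psi(b))$ is a Young function with $\varphi^*\le\psi$, and (11) gives $c\,\varphi(a)\le e_Q(a,0)$. By monotonicity, $2e_Q(a,b)\ge e_Q(a,0)+e_Q(0,b)$, which proves (a).

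For (b), monotonicity and (11) give $e_Q(\Lambda,1)+e_Q(1,\Lambda)\ge c\Lambda^2$. □

*Remark 3* By (2), Algorithm 1 with $\tau=\sigma$ satisfies $e_{2N}(a,b)\le2\Lambda\cdot Lab/N$ for all $a,b\in[1,\Lambda]$. On this range, the worst-case loss of any method relative to the tuned bound is therefore, up to a constant, at least that of not tuning at all. Knowing the product $ab$ does not help, since it is the same for both pairs in (b).

## 4 Connections to Existing Results

### 4.1 Lower Bounds for Given Radii

Nemirovsky [14] determined the complexity of linear operator equations in the model of products. Ouyang and Xu [15] proved lower bounds of order $Lab/Q$ for bilinear saddle-point problems. Finite difference operators in hidden coordinates, and the idea of choosing these coordinates in response to the requests, come from this line of work. For recent lower bounds on linear systems, which also cover randomized methods, see [7].

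These results concern one class of problems at a time. They show that the tuned algorithm is optimal, and they leave open whether a single method can be optimal for all $(a,b)$. Theorem 1 excludes this.

The identity (7) is a finite-dimensional form of a classical fact on lossless systems: the trace of the delay matrix, in the sense of Smith [16], counts the internal states. We use it to share a budget of products among many chains.

### 4.2 Adaptive Step Sizes

The linesearch of Malitsky and Pock [13] and the auto-conditioned method of Lan and Li [12] remove the need to know $\|K\|$. Rules for the ratio include residual balancing [9], the primal weight update of PDLP [2], and the monitoring of the observed rate [8]. Used without preprocessing of the entries of $K$, these rules are methods in our sense, and Theorem 1 applies to them. This is a worst-case statement and does not contradict their practical benefit.

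### 4.3 The Price of Adaptivity

The closest earlier result is that of Carmon and Hinder [5], with related work in [3, 11]. In stochastic convex optimization, they show that the price of adaptivity is at least logarithmic for the expected error when the distance to the solution is unknown. It is polynomial when the gradient bound is unknown as well. Comparing a method with the tuned bound across several classes, by means of indistinguishable instances, is their point of view.

Their lower bounds rely on the noise, and they report knowing no general ones without it. Here the oracle is exact, the operator norm is bounded by a known constant, and $G$ and $F^*$ are given in full.

## 5 Attaining the Trade-Off

We now show that non-quadratic pairs in Corollary 1 can be realized. Let $\chi$ be a continuous increasing bijection of $[0,\infty)$, and let

$$\varphi(a)=\int_0^a\chi,\qquad\text{so that}\qquad\varphi^*(b)=\int_0^b\chi^{-1}.$$

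Fix $t>0$ and define scales by $b_j=\chi(a_j)$ and $a_jb_j=2^jt$, for $j\ge0$. Both sequences increase to infinity. For $j\le k$ put

$$\omega_{jk}=\max\{a_j/a_k,\ b_j/b_k\}\le1.$$

The algorithm moves along these scales. Using the distance travelled by the iterates to test a step size is an idea from parameter-free optimization [4, 10].

---

**Algorithm 2**

- Initialization: Choose a budget of $N$ iterations and set $k=0$.
- Stage $k$: Run Algorithm 1 from the origin at scale $(a_k,b_k)$. Accept its iterates as long as they lie in $B_{3a_k}\times B_{3b_k}$. At the first one which does not, discard it and begin stage $k+1$.
- Output: Stop after $N$ iterations in total, during stage $k$. Let $n_j$ be the number of iterates accepted in stage $j$. Return the average of the accepted iterates of a stage $j\le k$ which maximizes $n_j/\omega_{jk}$, or the origin if none was accepted.

---

**Theorem 2** *Let $a,b\ge0$ and $\Phi=\max\{t,\,2\varphi(2a),\,2\varphi^*(2b)\}$. If $N\ge\max\{1,2\log_2(\Phi/t)\}$, then Algorithm 2 satisfies*

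$$e_{2N}(a,b)\le64\Big(1+\log_2\frac\Phi t\Big)\frac{L\Phi}N.$$

*If $\varphi(a)=a^p/p$ with $1<p<\infty$ and $1/p+1/q=1$, one may take $\Phi=\max\{t,2a^p,2b^q\}$ instead. Under the same condition on $N$, one then has*

$$e_{2N}(a,b)\le128\max\{p,q\}\,\frac{L\Phi}N.$$

*Proof* Let $J$ be the first index with $a\le a_J$ and $b\le b_J$. We claim that

$$a_Jb_J=2^Jt\le\Phi.\tag{12}$$

This is clear if $J=0$. Otherwise $a>a_{J-1}$ or $b>b_{J-1}$. In the first case $\varphi(2a)\ge a_{J-1}\chi(a_{J-1})=2^{J-1}t$, and the second case is symmetric. For powers we have $a_j^p=b_j^q=2^jt$, so that (12) also holds with the second definition of $\Phi$. In particular, $J\le N/2$.

Consider a problem with a saddle-point in $B_a\times B_b$. By (3), stage $J$ never discards an iterate, so the last stage $k$ is at most $J$. Exactly $k$ iterates were discarded, hence $\sum_{j\le k}n_j\ge N/2$. With $\kappa=\sum_{j\le k}\omega_{jk}$, the selected stage $j$ satisfies

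$$\frac{n_j}{\omega_{jk}}\ge\frac N{2\kappa}.\tag{13}$$

Let $\tilde z=(\tilde x,\tilde y)\in B_{3a_j}\times B_{3b_j}$ be the output. The function $H(x,y)=\mathcal L(\tilde x,y)-\mathcal L(x,\tilde y)$ is concave and vanishes at $\tilde z$. By (2), it is at most $32La_jb_j/n_j$ on $B_{4a_j}\times B_{4b_j}$.

Take $z\in B_{a_J}\times B_{b_J}$ and let $\lambda=\max\{a_J/a_j,b_J/b_j\}\ge1$. The point $z'=(1-1/\lambda)\tilde z+z/\lambda$ lies in $B_{4a_j}\times B_{4b_j}$. By concavity,

$$H(z)\le\lambda H(z')\le\frac{32L\lambda a_jb_j}{n_j}=\frac{32La_Jb_J\,\omega_{jJ}}{n_j}.$$

Since $\omega_{jJ}\le\omega_{jk}$, (12) and (13) give $\mathcal G_{a,b}(\tilde z)\le64\kappa L\Phi/N$.

In general $\kappa\le J+1\le1+\log_2(\Phi/t)$. For powers, $\omega_{jk}=2^{-(k-j)/r}$ with $r=\max\{p,q\}$, so that $\kappa\le(1-2^{-1/r})^{-1}\le2r$. □

*Remark 4* For large $a$, any $p<2$ improves on the quadratic dependence in [6]. Inequality (11) shows that a dependence of order $b^q$ on the dual distance is then unavoidable.

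## 6 Certified Accuracy

A method cannot evaluate the gap of Sect. 3, because it does not know which balls contain a solution. A natural substitute uses balls determined by the output:

$$\Gamma(x,y)=\mathcal G_{1+2\|x\|,\ 1+2\|y\|}(x,y).$$

This quantity is determined by $Kx$, $K^*y$, $G$ and $F^*$, so it can serve as a stopping test. As $(x,y)$ is interior to these balls, $\Gamma$ is nonnegative and vanishes exactly at the saddle-points.

For residuals $r_x\in\partial G(x)+K^*y$ and $r_y\in\partial F^*(y)-Kx$, the subgradient inequality gives

$$\Gamma(x,y)\le(1+3\|x\|)\|r_x\|+(1+3\|y\|)\|r_y\|.$$

A lower bound for $\Gamma$ thus also applies to a stopping test on these weighted residuals.

Let $\mathcal P(P)$ be the class of problems with a saddle-point such that $(1+\|\hat x\|)(1+\|\hat y\|)\le P$. Since the test can be checked, one may try all scales in turn, as in the scheduled searches of [1].

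---

**Algorithm 3**

- For $k=0,1,2,\dots$ and $i=0,\dots,k$: run $N=\lceil98L2^k/\varepsilon\rceil$ iterations of Algorithm 1 at scale $(a,b)=(2^i,2^{k-i})$.
- Stop and return $(x_N,y_N)$ as soon as a run ends with $(x_N,y_N)\in B_{3a}\times B_{3b}$.

---

One might hope to replace this exhaustive search by a bisection, or to test several scales with the same products. The next theorem shows that neither can gain more than a constant factor.

**Theorem 3** *Let $P\ge2^{14}$ and $0<\varepsilon\le L$, and consider the task of returning a pair with $\Gamma\le\varepsilon$.*

(a) *If numbers $a\ge1+\|\hat x\|$ and $b\ge1+\|\hat y\|$ with $ab\le P$ are given, then $198\,LP/\varepsilon$ products suffice.*

(b) *Algorithm 3, which does not use $P$, solves every problem in $\mathcal P(P)$ with at most $2000\,LP\log_2P/\varepsilon$ products.*

(c) *Every method which solves all problems in $\mathcal P(P)$, even if it is given $P$ and $\varepsilon$, uses more than $10^{-4}LP\log_2P/\varepsilon$ products on some linear program in $\mathcal P(P)$.*

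*Proof* Suppose a run at a scale with $a,b\ge1$ ends in $B_{3a}\times B_{3b}$. Then the radii in the definition of $\Gamma$ are at most $7a$ and $7b$, and (2) gives $\Gamma\le98Lab/N$. Together with (3) and $\lceil98Lab/\varepsilon\rceil\le99Lab/\varepsilon$, this proves (a).

It also shows that the output of Algorithm 3 is correct. By (3), that algorithm stops at the latest when $2^i$ and $2^{k-i}$ are the smallest powers of two not less than $1+\|\hat x\|$ and $1+\|\hat y\|$. Then $2^k<4P$. The number of products is at most

$$\sum_{2^k<4P}(k+1)\frac{198L2^k}\varepsilon\le1584\,(3+\log_2P)\frac{LP}\varepsilon,$$

and (b) follows.

We turn to (c), with $L=2$. Let

$$m=\lfloor\log_2P\rfloor-2,\qquad n=\Big\lfloor\frac P{1280\,\varepsilon}\Big\rfloor,\qquad Q=\Big\lfloor\frac{nm}2\Big\rfloor.$$

We have $m\ge12$ and $n\ge6$. It follows that $2m+Q+2\le nm$, and that

$$Q+1>\frac{nm}2\ge\frac12\cdot\frac67\cdot\frac{11}{14}\cdot\frac{P\log_2P}{1280\,\varepsilon}\ge10^{-4}\,\frac{LP\log_2P}\varepsilon.$$

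It is therefore enough to show that $Q$ products do not suffice. We use the functions (8) with

$$a_k=\frac{2^k}{\sqrt{10n}},\qquad b_k=\frac{2^{m-k}}{\sqrt{10n}},\qquad\mu=\frac{2^m}{10n},$$

and we add the constraints $\alpha_1=a_1$ to $G$ and $\beta_m=b_m$ to $F^*$. Requests are answered by the rule of Lemma 1, with a budget of $Q+2$, in dimension $2m+2Q+4$.

*Step 1: any sequence of at most $Q+2$ answers comes from a problem in $\mathcal P(P)$.* For $1\le j\le m-1$, choose the signs $s_k=-1$ for $k\le j$ and $s_k=1$ for $k>j$. The pair (9) satisfies the two added constraints, so it is still a saddle-point. By the triangle and Cauchy–Schwarz inequalities,

$$\frac{\|\hat x\|^2}{a_j^2}\le\Big(\sum_{k\le j}2^{k-j}\sqrt{\ell_k}\Big)^2\le2\sum_{k\le j}2^{k-j}\ell_k,\qquad\frac{\|\hat y\|^2}{b_j^2}\le\sum_{k>j}2^{j-k}\ell_k.$$

The $\ell_k$ do not depend on $j$. Summing both bounds over $j$ gives at most $5\sum_k\ell_k$, which is at most $5nm$ by (4). Hence, for some $j$,

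$$\frac{\|\hat x\|^2}{a_j^2}+\frac{\|\hat y\|^2}{b_j^2}\le\frac{5nm}{m-1}\le10n.$$

For this $j$ we have $\|\hat x\|\le2^j$ and $\|\hat y\|\le2^{m-j}$. Thus $(1+\|\hat x\|)(1+\|\hat y\|)\le2^{m+2}\le P$.

If the method makes a $(Q+1)$-th request, Step 1 provides a problem on which it does so, and we are done. Otherwise it returns a pair $(x,y)$ after at most $Q$ requests. We then request $Kx$ and $K^*y$ ourselves, and only afterwards fix $K$ by Step 1. It remains to show that $\Gamma(x,y)>\varepsilon$ for this problem.

We may assume that $(x,y)$ is in the domain. Put $\rho_x=\|\Pi x\|$ and $\rho_y=\|\Pi y\|$. The added constraints give $\rho_x\ge a_1$ and $\rho_y\ge b_m$.

*Step 2: the gap is at least $\rho_x\rho_y$.* Let $r=(I-\Pi_{C_+})Kx$ and $r'=(I-\Pi_{C_-})K^*y$. Both are nonzero by Lemma 1(b). The points

$$y'=y+\|y\|\frac r{\|r\|},\qquad x'=x-\|x\|\frac{r'}{\|r'\|}$$

lie in the balls which define $\Gamma$, and they satisfy $F^*(y')=F^*(y)$ and $G(x')=G(x)$. Using Lemma 1(b) again,

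$$\Gamma(x,y)\ge\|y\|\|r\|+\|x\|\|r'\|\ge2\sqrt{\|x\|\|r\|\,\|y\|\|r'\|}\ge\rho_x\rho_y.\tag{14}$$

*Step 3: if $\rho_x\rho_y$ is small, one dual coordinate can be improved.* Suppose that $\rho_x\rho_y<\mu/8$. Then $b_1=\mu/a_1\ge\mu/\rho_x>8\rho_y$, while $b_m\le\rho_y$. So the largest $k$ with $b_k\ge2\rho_y$ satisfies $k<m$ and $b_k<4\rho_y$. In particular $a_k\rho_y>\mu/4$.

Let $y'=y+\rho_ye_k^+$. It belongs to $\operatorname{dom}F^*$, because $k\ne m$ and $\beta_k+\rho_y\le2\rho_y\le b_k$. Also $\|y'\|\le2\|y\|$. By Lemma 1(a), $\langle Kx,e_k^+\rangle=\langle x,e_k^+\rangle\ge-\rho_x$. Therefore

$$\Gamma(x,y)\ge\mathcal L(x,y')-\mathcal L(x,y)\ge-\rho_x\rho_y+\frac{a_k\rho_y}2\ge\frac\mu8-\rho_x\rho_y.\tag{15}$$

If $\rho_x\rho_y\ge\mu/8$ we use (14), and otherwise we add (14) and (15). Since $2^m>P/8$, in both cases

$$\Gamma(x,y)\ge\frac\mu{16}=\frac{2^m}{160\,n}>\frac P{1280\,n}\ge\varepsilon.$$

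This proves (c). □

*Remark 5* Theorem 3(b) is consistent with the polynomial loss in Corollary 1. A pair can have a small gap on balls of its own size and a much larger gap on the balls which contain the solution.

## 7 Discussion

We have determined how far the dependence on the two distances in the $O(1/N)$ estimate of [6] can be improved by deterministic methods in high dimension. On balls containing a solution, the limit is set by Young's inequality. The quadratic bound is one of a family of incomparable bounds, and the tuned product bound is not attainable. On balls adapted to the output, not knowing the ratio costs exactly one logarithmic factor, so that an exhaustive search over the scales is optimal up to a constant.

We leave three questions open: (a) whether the lower bounds extend to randomized methods, in particular Theorem 3(c); (b) whether the logarithmic factor in Theorem 2 is necessary when $\varphi$ or $\varphi^*$ grows almost linearly; (c) which structural assumptions, such as those of total variation problems on a grid, allow the ratio to be learned at a constant cost.
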